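# Regularization in ResNet with Stochastic Depth: A Proof by Symmetry

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic Depth (SD) regularizes a residual network by dropping blocks at random. Hayou and Ayed [2021] showed that in a wide ReLU ResNet at initialization, all blocks have the same expected coefficient in the induced penalty, so that uniform survival rates regularize most. Their proof combines the Gaussian process limit, a backward recursion for gradients and the Gradient Independence assumption. This paper gives a self-contained proof, about a page long, that uses none of the three. It needs only that a typical neuron and its derivative are asymptotically symmetric, which follows from one estimate on their empirical characteristic function.

## 1 Introduction

Stochastic Depth was introduced by Huang et al. [2016] for training deep residual networks. At every iteration, block $l$ is kept with probability $p_l$ and skipped otherwise. The sum of the $p_l$ sets the cost of training, and the user must decide how to divide this budget among the blocks.

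Following the analysis of Dropout by Wei et al. [2020], Hayou and Ayed [2021] derived an explicit penalty for SD. Their Theorem 1 says that, at initialization and infinite width, the expected penalty is largest when the budget is divided equally. It is the basis of their guidelines for choosing survival rates, and we take it as their main theorem. Our contributions are as follows.

- We show that a ReLU gate asymptotically halves the second moments of the pre-activations and of their derivatives. The proof never identifies a limiting distribution (Lemma 1).
- We deduce the main theorem, with the same constant, in one forward pass. The proof works both with and without Gradient Independence (Theorem 1).
- For completeness, we prove their second theorem, on Gaussian noise at large depth, without Lindeberg's theorem. This short computation is classical (Theorem 2).

## 2 Stochastic Depth Networks

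We use the Stable ResNet of depth $L$ and width $N$ studied by Hayou and Ayed. For an input $x\in\mathbb R^d$,

$$
y_0=W_0x,\qquad z_k=W_k\phi(y_{k-1}),\qquad y_k=y_{k-1}+\frac{\delta_k}{\sqrt L}\,z_k\quad(1\le k\le L),
$$

and $y_{out}=W_{out}\phi(y_L)\in\mathbb R^{d_{out}}$. Here $\phi$ is the ReLU, and the $\delta_k$ are independent Bernoulli variables with parameters $p_k$. Pre-activations and their derivatives are always evaluated at $\boldsymbol\delta=\mathbf 1$.

**Initialization.** All weights are independent. The entries of $W_0$ are $\mathcal N(0,2/d)$, and all other entries are $\mathcal N(0,2/N)$. The coordinates of $y_0$ are then iid $\mathcal N(0,q(x))$, with $q(x)=2\|x\|^2/d$.

**Training budget.** The budget is $\bar L=\sum_l p_l$. The *uniform mode* is the choice $p_l=\bar L/L$ for all $l$.

**Jacobians and Gradient Independence.** Let $D_k$ be the diagonal matrix of gates $1_{\{y_k^j>0\}}$, so that $\phi(y_k)=D_ky_k$. The Jacobian of $y_{out}$ with respect to $y_l$ is

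$$
J_l=V_{out}D_L\Big(I+\tfrac1{\sqrt L}V_LD_{L-1}\Big)\cdots\Big(I+\tfrac1{\sqrt L}V_{l+1}D_l\Big),\tag{1}
$$

with $V=W$. Under *Gradient Independence*, $V$ is instead an independent copy of $W$. We treat the two cases together.

**Notation.** For a random vector $w\in\mathbb R^N$ and $s\in\{2,4\}$, define the norm

$$[w]_s=\Big(\mathbb E\,\frac1N\sum_{j=1}^N|w^j|^s\Big)^{1/s}.$$

A random vector is *symmetric* if it has the same law as its negative.

## 3 Effect of the gates at initialization

A ReLU halves the second moment of a symmetric variable, as He et al. [2015] observed. In a ResNet of finite width the pre-activations are not symmetric, because the size of each residual step depends on the current signs [Li et al., 2021]. However, this size is shared by all neurons. The next lemma shows that this is enough to recover the factor $1/2$ at large width.

**Lemma 1 (Gates halve second moments).** *Fix $k\ge0$ and $q>0$. For each $N$, let $(y_r,u_r)_{0\le r\le k}$ be pairs of random vectors in $\mathbb R^N$, adapted to a filtration $(\mathcal F_r)$, and put $X_r^j=(y_r^j,u_r^j)\in\mathbb R^2$. Assume that*

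1. *$u_0=0$, and $y_0$ has iid $\mathcal N(0,q)$ coordinates;*
2. *given $\mathcal F_{r-1}$, the $N$ steps $X_r^j-X_{r-1}^j$ are iid and symmetric, for $1\le r\le k$;*
3. *$[y_k]_4$ and $[u_k]_4$ are bounded in $N$.*

*Then, with $D_k=\operatorname{diag}(1_{\{y_k^j>0\}})$, both $w=y_k$ and $w=u_k$ satisfy*

$$2[D_kw]_2^2-[w]_2^2\longrightarrow0\qquad(N\to\infty).$$

The proof is in Appendix A1.1. Up to an error of $N^{-1/2}$, each layer multiplies the empirical characteristic function of the neurons by a *real* number. That number depends on all the earlier layers, but we never need its value or its convergence: a real characteristic function already means a symmetric law.

## 4 Regularization effect of Stochastic Depth

### 4.1 The explicit penalty

Let $\mathcal X$ be a dataset of $n$ inputs, and let $\zeta_l(x)=J_lz_l$. For the quadratic loss, the penalty of Hayou and Ayed is

$$
R(\boldsymbol p)=\frac1{2L}\sum_{l=1}^Lp_l(1-p_l)\,g_l,\qquad g_l=\frac2n\sum_{x\in\mathcal X}\|\zeta_l(x)\|^2 .
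$$

**Theorem 1 (The uniform mode regularizes most).** *Fix $L$. With or without Gradient Independence, for every $1\le l\le L$,*

$$
\lim_{N\to\infty}\mathbb E[g_l]=g:=\frac{2d_{out}}n\Big(1+\frac1L\Big)^{L-1}\sum_{x\in\mathcal X}q(x).
$$

*In particular the limit does not depend on $l$. For every budget $\bar L\in[0,L]$, the uniform mode maximizes $\lim_N\mathbb E[R(\boldsymbol p)]$.*

The proof, in Appendix A1.2, reads the product $J_lz_l$ from right to left. In this order each weight matrix is independent of the vector it multiplies, so Gradient Independence is not needed. By Lemma 1, block $l$ preserves the second moment and each of the other $L-1$ blocks multiplies it by $1+1/L$. The position of block $l$ is therefore irrelevant.

**Comparison with the original proof.** The proof of Hayou and Ayed has four ingredients:

1. the Gaussian process limit of the network, taken from the literature;
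2. the recursion for its covariance kernel, leading to their Lemma A1;
3. a separate backward recursion for gradients, as in their Lemma A3, which rests on Gradient Independence or on a theorem of Yang [2020];
4. a factorization of the joint moments of $J_l$ and $z_l$ at infinite width.

Lemma 1 replaces all four. The fourth is delicate even under Gradient Independence, since the gates in $J_l$ depend on $z_l$. Our proof never separates the two factors.

### 4.2 Gaussian noise at large depth

Now let the weights be arbitrary and fixed, so that only the mask is random. Fix an input, a neuron $j$ and $\alpha\in(0,1)$, and put $m=\lfloor\alpha L\rfloor$. The first-order noise that SD adds to $y_m^j$ is

$$
\gamma_{\alpha,L}=\frac1{\sqrt L}\sum_{l=1}^m(\delta_l-p_l)\,\mu_{l,L},\qquad \mu_{l,L}=\langle z_l,\nabla_{y_l}y_m^j\rangle .
$$

**Theorem 2 (The noise is asymptotically Gaussian).** *Assume that, as $L\to\infty$,*

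1. *all $p_l$ lie in $(a,1-a)$ for a fixed $a\in(0,1/2)$;*
2. *$\max_{l\le m}\mu_{l,L}^2\big/\sum_{l\le m}\mu_{l,L}^2\to0$;*
3. *$\frac1m\sum_{l\le m}p_l(1-p_l)\mu_{l,L}^2\to v<\infty$.*

*Then $\gamma_{\alpha,L}$ converges in law to $\mathcal N(0,\alpha v)$.*

The proof is in Appendix A1.3. Hayou and Ayed print conditions 2 and 3 with $L$ in place of $m$, although $\mu_{l,L}$ is defined only for $l\le m$. Our indexing is the one that gives their variance $\alpha v$. If one keeps $L$ and sets $\mu_{l,L}=0$ for $l>m$, the hypotheses are equivalent to ours, but the limit in condition 3 already contains the factor $\alpha$.

## 5 Related work

Both theorems, including the constant in Theorem 1, are due to Hayou and Ayed [2021]. We know of no other proof of Theorem 1. Limits of this kind can also be obtained from the general theory of Tensor Programs [Yang, 2020], whose master theorem then carries the difficulty.

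Marion et al. [2025] used forward-mode differentiation to avoid Gradient Independence in ResNets, and obtained finite-width bounds on gradients. Wu et al. [2026] use a forward recursion for derivatives through the same type of block. They close it by treating the independence of gates and derivatives as a mean-field approximation. Without skip connections, sign symmetry is exact at finite width and was exploited by Hanin and Nica [2020]. Its failure in ResNets is the hypoactivation studied by Li et al. [2021].

The closest technique to Lemma 1 is that of Hanin [2021] for feedforward networks. He also conditions on earlier layers, averages over neurons and uses characteristic functions. His main step is a law of large numbers for the conditional covariances, which yields a Gaussian limit. Our contribution is the observation that symmetry passes through residual steps without any such result, and that symmetry suffices for Theorem 1.

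## 6 Limitations and extensions

Like the original, Theorem 1 concerns initialization at fixed depth. We take the penalty $R$ and the noise $\gamma_{\alpha,L}$ as defined by Hayou and Ayed, and do not estimate the terms discarded in deriving them.

The equality of the limits does not depend on the conventions of Section 2.

- A linear readout $W_{out}y_L$ doubles $g$. By homogeneity, another variance for $W_0$ rescales all the $g_l$ by one common factor.
- One may read Gradient Independence as also taking the gates in (1) from the pre-activations $\tilde y$ of the independent network $V$. The same proof applies, with Lemma 1 used for $(y,0)$ and for $(\tilde y,u)$.
- Beyond the input layer, the weights need not be Gaussian. Symmetric iid entries with variance $2/N$ and fourth moment $O(N^{-2})$ change only the constant in the inequality of (2) below.

# Appendix

## A0 Background from probability

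We use the following textbook facts [Durrett, 2019, Chapter 3].

- **(a)** A sequence of random vectors in $\mathbb R^2$ with bounded second moments has a subsequence that converges in law.
- **(b)** $X_N\to X$ in law if and only if the characteristic functions converge pointwise to that of $X$. A law with a real characteristic function is symmetric, and a law with an integrable one has a density.
- **(c)** If $X_N\to X$ in law, $f$ is measurable and almost surely continuous at $X$, and $\mathbb E f(X_N)^2$ is bounded, then $\mathbb Ef(X_N)\to\mathbb Ef(X)$.

## A1 Proofs

### A1.1 Proof of Lemma 1

Fix $t=(t_1,t_2)\in\mathbb R^2$ and set

$$
\Phi_r=\frac1N\sum_{j=1}^Ne^{i\langle t,X_r^j\rangle},\qquad
\rho_r=\mathbb E\big[e^{i\langle t,X_r^1-X_{r-1}^1\rangle}\,\big|\,\mathcal F_{r-1}\big]\quad(r\ge1).
$$

The steps are symmetric, so $\rho_r\in[-1,1]$. Given $\mathcal F_{r-1}$, the variable $\Phi_r$ has mean $\rho_r\Phi_{r-1}$ and is an average of $N$ independent terms of modulus one. Its conditional variance is thus at most $1/N$, and

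$$\mathbb E|\Phi_r-\rho_r\Phi_{r-1}|\le N^{-1/2}.$$

In the same way, $\mathbb E|\Phi_0-e^{-qt_1^2/2}|\le N^{-1/2}$. Since $|\rho_r|\le1$, the triangle inequality gives

$$
\mathbb E\big|\Phi_k-e^{-qt_1^2/2}\rho_1\cdots\rho_k\big|\le\frac{k+1}{\sqrt N}.\tag{$*$}
$$

Let $(Y_N,U_N)$ be $X_k^j$ for an independent, uniformly chosen $j$. Its characteristic function at $t$ is $\mathbb E\Phi_k$. By (a), any subsequence has a further subsequence along which $(Y_N,U_N)$ converges in law to some $(Y,U)$. By $(*)$, the characteristic function of $(Y,U)$ is real and has modulus at most $e^{-qt_1^2/2}$. By (b), $(Y,U)$ is symmetric and $Y\ne0$ almost surely.

Let $f(y,u)$ be either $(2\cdot1_{\{y>0\}}-1)\,y^2$ or $(2\cdot1_{\{y>0\}}-1)\,u^2$. Off the line $y=0$, this function is continuous and odd. Hence (c) and condition 3 give

$$\mathbb Ef(Y_N,U_N)\to\mathbb Ef(Y,U)=0$$

along the further subsequence, and therefore along the whole sequence. For the two choices of $f$, the left side is $2[D_kw]_2^2-[w]_2^2$ with $w=y_k$ and $w=u_k$. ∎

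### A1.2 Proof of Theorem 1

Let $M$ be an $N\times N$ matrix with iid $\mathcal N(0,2/N)$ entries, independent of a pair of random vectors $(v,w)$. Given $(v,w)$, the coordinates of $Mv$ are $\mathcal N(0,2\|v\|^2/N)$. Therefore

$$
[w+Mv]_2^2=[w]_2^2+2[v]_2^2,\qquad
[Mv]_4^4=12\,\mathbb E\big[(\|v\|^2/N)^2\big]\le12\,[v]_4^4.\tag{2}
$$

Fix $l$ and $x$. We may assume $x\neq0$, since $\zeta_l(0)=0$. Define

$$
u_k=0\quad(k<l),\qquad u_l=z_l=W_lD_{l-1}y_{l-1},\qquad u_k=u_{k-1}+\tfrac1{\sqrt L}V_kD_{k-1}u_{k-1}\quad(k>l).
$$

By (1), $\zeta_l=V_{out}D_Lu_L$.

Let $\mathcal F_k$ be generated by the matrices $W_r,V_r$ with $r\le k$. Given $\mathcal F_{k-1}$, the $k$th step of $(y^j,u^j)$ is a linear function, the same for every $j$, of the $j$th rows of $W_k$ and $V_k$. These steps are therefore iid and symmetric. By (2) and the triangle inequality, $[y_k]_4$ and $[u_k]_4$ are bounded in $N$.

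Lemma 1 thus applies at every layer. Together with (2), it gives

$$
\begin{aligned}
{}[y_k]_2^2&=[y_{k-1}]_2^2+\tfrac2L[D_{k-1}y_{k-1}]_2^2=\big(1+\tfrac1L\big)[y_{k-1}]_2^2+o(1) &&(1\le k<l),\\
{}[u_l]_2^2&=2[D_{l-1}y_{l-1}]_2^2=[y_{l-1}]_2^2+o(1),\\
{}[u_k]_2^2&=[u_{k-1}]_2^2+\tfrac2L[D_{k-1}u_{k-1}]_2^2=\big(1+\tfrac1L\big)[u_{k-1}]_2^2+o(1)&&(l<k\le L),\\
\mathbb E\|\zeta_l\|^2&=2d_{out}[D_Lu_L]_2^2=d_{out}[u_L]_2^2+o(1).
\end{aligned}
$$

We start from $[y_0]_2^2=q(x)$, and the factor $1+1/L$ occurs $(l-1)+(L-l)=L-1$ times. Hence

$$\mathbb E\|\zeta_l(x)\|^2\to d_{out}\,(1+1/L)^{L-1}q(x),$$

and summing over $\mathcal X$ gives $\mathbb E[g_l]\to g$. Finally, when $\sum_lp_l=\bar L$,

$$
\lim_{N\to\infty}\mathbb E[R(\boldsymbol p)]=\frac g{2L}\left(\bar L-\frac{\bar L^2}L-\sum_{l=1}^L\Big(p_l-\frac{\bar L}L\Big)^2\right),
$$

which is maximal for the uniform mode. ∎

### A1.3 Proof of Theorem 2

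This is the classical third-moment argument of Lyapunov. Put $c_l=\mu_{l,L}/\sqrt L$, $s_l^2=p_l(1-p_l)$ and $S_L=\sum_{l\le m}s_l^2c_l^2$. Condition 3 gives $S_L\to\alpha v$. Condition 1 gives $\sum_lc_l^2\le S_L/a^2$, so condition 2 gives $\max_l|c_l|\to0$.

Since $|\delta_l-p_l|\le1$, comparing both terms below with $1-s_l^2\theta^2/2$ shows that, for $|\theta|\le1$,

$$
\big|\mathbb Ee^{i\theta(\delta_l-p_l)}-e^{-s_l^2\theta^2/2}\big|\le\frac{s_l^2|\theta|^3}6+\frac{s_l^4\theta^4}8\le s_l^2|\theta|^3 .
$$

Two products of numbers in the unit disc differ by at most the sum of the distances between corresponding factors. Fix $t\in\mathbb R$ and take $\theta=tc_l$. For all large $L$,

$$
\big|\mathbb Ee^{it\gamma_{\alpha,L}}-e^{-t^2S_L/2}\big|\le|t|^3\,S_L\max_l|c_l|\longrightarrow0 .
$$

The claim follows from (b). ∎
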